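# Problem-Parameter-Free Federated Learning That Is Near-Optimal for Every Smoothness and Noise Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Problem-parameter-free federated learning (FL) methods need no knowledge of smoothness or noise, but their guarantees are governed by the worst client. We show that one untuned method can be almost as fast on each federation as the best method designed for it. We describe a federation by its *profile*: the initial gap, the smoothness of every linear combination of client losses, and the size and smoothness of each client's noise. We associate an explicit rate $\epsilon^\star$ with each profile and prove three results for $T$ rounds of uniform client sampling. 1) A single algorithm, RegMFed, attains $\mathcal O(\epsilon^\star\log T)+\widetilde{\mathcal O}(T^{-1/2})$ without knowing the profile. 2) Up to an additive $\mathcal O(T^{-1/2})$ term, every algorithm has error $\Omega(\epsilon^\star)$, even if it knows the profile. 3) RegMFed attains both leading rates of Yan et al. (2025) at once, with no logarithmic loss, client averages in place of maxima, and $\mathcal O(\epsilon^{-2})$ communication. The algorithm keeps momenta of many lengths for each client and learns to combine them by least squares.

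## 1 Introduction

In FL, $N$ clients train a common model through a server (McMahan et al., 2017). In each of $T$ rounds, $S$ clients participate and use $K$ samples each. SCAFFOLD (Karimireddy et al., 2020) and SCAFFOLD-M (Cheng et al., 2024) handle heterogeneous data, but their stepsizes involve unknown quantities such as the smoothness $L$, the noise level $\sigma$ and the initial gap $\Delta$.

Yan et al. (2025) removed this dependence. Their main theorem bounds the average expected gradient norm of PAdaMFed by
$$\mathcal O\left(\frac{\Delta+L+\sigma}{(SKT)^{1/4}}+\frac{\sqrt{SK}\,\sigma+L}{\sqrt T}\right),\tag{1}$$
which gives $\mathcal O(\epsilon^{-4})$ samples and $\mathcal O(\epsilon^{-3})$ rounds. When all sample losses are smooth, they state a leading term of order $(SKT)^{-1/3}$ for a second algorithm. More recently, NBCLT (Pan et al., 2026) reached $\mathcal O(\epsilon^{-2})$ rounds without that extra assumption, with a factor $N/S$ in its leading term.

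The exponent in the first term of (1) is optimal in the worst case (Arjevani et al., 2023). A particular federation can nevertheless be much easier. A noisy client with little curvature can be averaged over a long window. A reliable client can stand in for noisy clients with similar curvature. Variance reduction may work for some clients and fail for others.

Exploiting these features requires many client-specific choices. Their combinations are exponentially numerous, so they cannot be tried one run at a time. We ask whether they can be learned during training.

### 1.1 Main Contributions

1) We introduce RegMFed, an FL method with **Reg**ression-weighted **M**omenta. Its only inputs are $N,S,K,T$ and the initial model. It samples clients uniformly and needs no heterogeneity bound.

2) We determine the optimal rate of every profile, up to one logarithm and a lower-order term, and show that RegMFed attains it (Theorems 1 and 3). In particular:

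   - *Unequal clients.* The worst-case product $L\sigma^2$ is replaced by $\big(\frac1N\sum_i\sigma_i\sqrt{L_i}\big)^2$.
   - *Similar clients.* As the clients' curvatures approach one another, the rate comes to depend on the harmonic mean of their variances.
   - *Mixed regimes.* Variance reduction is exploited on whichever clients support it, without knowing which ones do.

3) The same algorithm attains the leading rates $(SKT)^{-1/4}$ and, when available, $(SKT)^{-1/3}$ without logarithmic factors (Theorem 2). The term of (1) that grows with $K$ disappears.

## 2 Problem Setup

We minimize
$$f(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi_i\sim\mathcal D_i}F(\theta;\xi_i),\qquad\theta\in\mathbb R^d,$$
from a point $\theta^0$ with $f(\theta^0)-\inf f\le\Delta$.

In each round, a cohort of $S$ clients is drawn uniformly and independently of the past. Each member draws at most $K$ fresh independent samples. A sample may be evaluated at no more than two points.

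For $a\in\mathbb R^N$, write $f_a=\sum_ia_if_i$. Let $e_i$ be the standard basis vectors and $u=(1/N,\dots,1/N)$, so that $f=f_u$.

**Assumption 1** (Smoothness). *There is a seminorm $\mathsf L$ on $\mathbb R^N$ such that $\nabla f_a$ is $\mathsf L(a)$-Lipschitz for every $a$.*

Put $L_i=\mathsf L(e_i)$, $L=\max_iL_i$ and $L_f=\mathsf L(u)$. We take $\Delta,L_f>0$.

**Assumption 2** (Noise). *The noise $\zeta_i(\theta)=\nabla F(\theta;\xi_i)-\nabla f_i(\theta)$ has mean zero. For some $\sigma_i\in(0,\infty)$ and $M_i\in(0,\infty]$, and all $\theta,\theta'$,*
$$\mathbb E\|\zeta_i(\theta)\|^2\le\sigma_i^2,\qquad\mathbb E\|\zeta_i(\theta)-\zeta_i(\theta')\|^2\le M_i^2\|\theta-\theta'\|^2 .$$

These assumptions add nothing to those behind (1). If each $f_i$ is smooth, the least Lipschitz constant of $\nabla f_a$ is a seminorm in $a$, and $M_i=\infty$ is always allowed. If all sample losses are $L$-smooth, one may take $M_i=L$.

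We call $(\Delta,\mathsf L,(\sigma_i),(M_i))$ a *profile*. Let $\sigma=\max_i\sigma_i$ and $\sigma_{\rm rms}^2=\frac1N\sum_i\sigma_i^2$. With the convention $0\cdot\infty=0$, define
$$\|b\|_\sigma^2=\sum_ib_i^2\sigma_i^2,\qquad\|c\|_M^2=\sum_ic_i^2M_i^2 .$$
Note that $\|u\|_\sigma=\sigma_{\rm rms}/\sqrt N$.

Let $m=SKT/N$ be the expected sample budget of one client. The *rate of the profile*, $\epsilon^\star$, is defined by
$$\mathcal K(\rho,r)=\min_{a+b+c=u}\Big\{r\,\mathsf L(a)+\sqrt{\rho/r}\,\|b\|_\sigma+\sqrt{\rho r}\,\|c\|_M\Big\},\tag{2}$$
$$\mathcal E(\rho)=\sup_{r>0}\mathcal K(\rho,r),\qquad\epsilon^\star=\inf_{\rho>0}\Big\{\frac{\Delta}{\rho m}+\mathcal E(\rho)\Big\}.\tag{3}$$
The minimum in (2) is attained because the cost is coercive in $(b,c)$.

Here $\rho$ is the distance the model travels per sample of one client. At spatial scale $r$, (2) splits the objective into three parts. The gradient of $f_a$ changes little, that of $f_b$ is estimated by averaging, and that of $f_c$ is tracked through differences.

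The function $\mathcal E$ is nondecreasing. Taking $a=u$ or $b=u$, and using $\min\{x,y\}\le(xy^2)^{1/3}$, gives
$$\mathcal E(\rho)\le\big(\rho L_f\|u\|_\sigma^2\big)^{1/3}.\tag{4}$$

## 3 Algorithm Development

### 3.1 Learning Client-Specific Momentum

Set
$$\kappa=\lceil\ln(2N)\rceil,\quad B=\kappa K,\quad Q=\Big\lfloor\frac{ST}{6\kappa N}\Big\rfloor,\quad J=\lceil\log_2Q\rceil,\quad\lambda=\frac1{BT^6}.$$

In a *sweep*, the server keeps its query points fixed until every client has appeared in $\kappa$ cohorts. The first $\kappa$ appearances of each client supply a minibatch of $B$ samples. We will show that $Q$ sweeps fit into $T$ rounds with probability at least $1-e^{-Q}$.

---
**Algorithm 1** $\mathrm{Run}(\gamma,R)$

Initialize $\theta^{-1}=\theta^0$ and $P_{ij}^{-1}=D_{ij}^{-1}=0$ for $1\le i\le N$ and $0\le j\le J$. For $t=0,\dots,R-1$:

1. In one sweep, obtain each client's minibatch gradients $G_i^t$ at $\theta^t$ and $\hat G_i^t$ at $\theta^{t-1}$, using the same samples.
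2. With $\beta_j^t=\max\{2^{-j},1/(t+1)\}$, set
$$P_{ij}^t=(1-\beta_j^t)P_{ij}^{t-1}+\beta_j^tG_i^t,\qquad D_{ij}^t=(1-\beta_j^t)\big(D_{ij}^{t-1}+G_i^t-\hat G_i^t\big).$$
Let $X^t$ be the matrix with these $n=2N(J+1)$ vectors as columns.
3. In a second sweep, obtain fresh minibatch gradients at $\theta^t$. Let $y^t$ be their average over clients.
4. Compute $w^t=\arg\min_{w\in\mathbb R^n}\big\{\lambda\|w\|^2+\sum_{s=0}^t\|X^sw-y^s\|^2\big\}$.
5. Set $g^t=X^tw^t$ and $\theta^{t+1}=\theta^t-\gamma g^t/\|g^t\|$. Do not move if $g^t=0$.

Return a uniformly random one of $\theta^0,\dots,\theta^{R-1}$.

---

The vector $P_{ij}$ is a momentum of length $2^j$, and $D_{ij}$ estimates its lag. Their sum is the STORM estimator (Cutkosky & Orabona, 2019). Keeping them separate lets one client correct the lag of another. The label $y^t$ is noisy but unbiased, which is enough for Step 4 to learn the weights.

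If each sample can be evaluated only once, omit the columns $D_{ij}$. All results then hold with $M_i=\infty$.

### 3.2 Selecting the Stepsize

Only the scalar $\gamma$ remains to be chosen, and a short list suffices.

---
**Algorithm 2** RegMFed

Set $R_{\rm s}=\lfloor Q/(6(J+1))\rfloor$ and $R_{\rm l}=\lfloor Q/12\rfloor$.

1. *Short runs.* Call $\mathrm{Run}(2^{-k}R_{\rm s}^{-1/2},R_{\rm s})$ for $k=0,\dots,J$.
2. *Long runs.* Call $\mathrm{Run}(\min\{R_{\rm l}^{-1/2},(SKT)^\alpha/R_{\rm l}\},R_{\rm l})$ for $\alpha\in\{1/4,1/3\}$.
3. *Validation.* Estimate $\nabla f$ at each of the $J+3$ outputs by averaging $R_{\rm s}$ fresh sweeps. Return the output $\hat\theta$ whose estimate has the least norm.

If these steps have not finished after $T$ rounds, return $\hat\theta=\theta^0$.

---

## 4 Theoretical Results and Comparisons with Prior Work

### 4.1 Theoretical Results

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\iota=\ln\big(NKT(1+L+\sigma)\big)$. The upper bounds assume
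$$T\ge384\,\kappa N/S,\qquad\sigma_i,M_i\ge1/T\ \text{ for all }i.\tag{5}$$
The first condition leaves time to hear from every client, which PAdaMFed does at initialization. The second excludes no problem, because $\sigma_i$ and $M_i$ are upper bounds and may be raised.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (5), RegMFed uses at most $T$ rounds and satisfies*
$$\mathbb E\|\nabla f(\hat\theta)\|\le C\,\epsilon^\star\ln T+C\iota^2\Big(\Delta+L_f+\frac{\sigma_{\rm rms}}{\sqrt K}\Big)\sqrt{\frac N{ST}} .$$

**Theorem 2.** *Let $\Gamma_1=\frac1N\sum_i\sigma_i\sqrt{L_i}$ and $\Gamma_2=\frac1N\sum_i\sigma_iM_i\in(0,\infty]$. Under the same conditions, the same output satisfies*
$$\mathbb E\|\nabla f(\hat\theta)\|\le C\min\left\{\frac{\Delta+\Gamma_1^{2/3}}{(SKT)^{1/4}},\frac{\Delta+\Gamma_2^{1/2}}{(SKT)^{1/3}}\right\}+C(\Delta+L_f)\sqrt{\frac{\kappa N}{ST}}+C\iota\,\sigma_{\rm rms}\sqrt{\frac N{SKT}} .$$

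The lower bound covers every randomized algorithm in the protocol of Section 2. An evaluation may return both the sample loss and its gradient. Query points may depend on everything that any client has observed so far, so arbitrary local updates are included.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $N,S,K,T$ and any profile with $\epsilon^\star\ge7\sigma_{\rm rms}/\sqrt{SKT}$. In sufficiently large dimension, for every algorithm, even one that knows the profile, some problem with that profile gives*
$$\mathbb E\|\nabla f(\hat\theta)\|\ge c_0\,\epsilon^\star .$$

**Corollary 1.** *Let $\bar\sigma=\frac1N\sum_i\sigma_i$ and $\sigma_H^2=N/\sum_i\sigma_i^{-2}$. Let $\delta=\max_i\mathsf L(e_i-u)$, which bounds the smoothness of each $f_i-f$. Then*
$$\epsilon^\star\le C\min\left\{\Big(\frac{\Delta\Theta}{SKT}\Big)^{1/4},\Big(\frac{\Delta\Gamma_2}{SKT}\Big)^{1/3}\right\},\qquad\Theta=\min\big\{L_f\sigma_{\rm rms}^2,\ \Gamma_1^2,\ L_f\sigma_H^2+\delta\bar\sigma^2\big\}.$$

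**Remark 1.** For every profile, $\mathcal K(1,1)>0$ and $\mathcal E(\rho)\ge\min\{1,\sqrt\rho\}\mathcal K(1,1)$. Splitting at $\rho=m^{-2/3}$ gives $\epsilon^\star\ge\min\{\Delta,\mathcal K(1,1)\}\,m^{-1/3}$ for $m\ge1$. The remainder in Theorem 1 is therefore of lower order. For each fixed profile and $N,S,K$, RegMFed is within a factor $C\ln T$ of the minimax error for all large $T$.

**Remark 2.** Since $\Gamma_1^{2/3}\le L+\sigma$, the leading term of Theorem 2 is at most a constant times that of (1). For fixed $\Delta,L,\sigma$ and a suitable $K$, accuracy $\epsilon$ takes $\mathcal O(\kappa(N/S)\epsilon^{-2})$ rounds and $\mathcal O(\epsilon^{-4})+\widetilde{\mathcal O}(N\epsilon^{-2})$ samples. Under sample-wise smoothness, $\epsilon^{-4}$ becomes $\epsilon^{-3}$ with no change to the algorithm.

**Remark 3.** The gain over (1) can be polynomial. If $k$ clients have noise $\sigma$ and the rest have noise at most $k\sigma/N$, then $\Gamma_1^2\le4(k/N)^2L\sigma^2$. If the losses differ by arbitrary linear functions and one unidentified client is noiseless, then $\delta=0$ and we may take $\sigma_H^2\le N/T^2$. The error is then $\widetilde{\mathcal O}(T^{-1/2})$, where (1) gives $\mathcal O(T^{-1/4})$.

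### 4.2 Proof Sketch

Normalized descent reduces the problem to bounding the error of $g^t$. Least squares fits the labels almost as well as any fixed weight vector. The expected amount by which it overfits is at most the label variance times a log-determinant of order $N\iota^2$. Hence $g^t$ competes with all fixed combinations of the columns at an additive cost $\widetilde{\mathcal O}(T^{-1/2})$. This step needs only second moments.

We then exhibit a good combination. We solve (2) at each scale $r=2^j\gamma$ and assign the differences of consecutive solutions to window $j$. Each window contributes an error of order $\mathcal E(\gamma/B)$.

For the lower bound, the dual of (2) prescribes how to share one hard function among the clients. Its constraints are the ones needed to respect the profile while making informative samples rare. Appendices B and C give the full proofs.

### 4.3 Comparisons with Prior Work

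Table 1: Bounds on the expected gradient norm. Round counts treat $N,S$ and the problem as fixed and allow $K$ to grow. A dagger marks results that assume sample-wise smoothness.

| Algorithm | Needs problem parameters | Leading term | Rounds |
|---|---|---|---|
| SCAFFOLD-M (Cheng et al., 2024) | yes | $(\Delta L\sigma^2/(SKT))^{1/4}$ | $\epsilon^{-2}$ |
| SCAFFOLD-M-VR† (Cheng et al., 2024) | yes | $(\Delta L\sigma/(S\sqrt KT))^{1/3}$ | $\epsilon^{-2}$ |
| PAdaMFed (Yan et al., 2025) | no | $(\Delta+L+\sigma)/(SKT)^{1/4}$ | $\epsilon^{-3}$ |
| PAdaMFed-VR† (Yan et al., 2025) | no | $(\Delta+L+\sigma)/(SKT)^{1/3}$ | $\epsilon^{-2}$ |
| NBCLT (Pan et al., 2026) | no | $(\Delta+LN/S+\sigma)/(SKT)^{1/4}$ | $\epsilon^{-2}$ |
| RegMFed | no | $\min\Big\{\epsilon^\star\ln T,\frac{\Delta+\Gamma_1^{2/3}}{(SKT)^{1/4}},\frac{\Delta+\Gamma_2^{1/2}}{(SKT)^{1/3}}\Big\}$ | $\epsilon^{-2}$ |

**Comparisons with parameter-free methods.** The parameter-free NBCLT bound assumes $SK\le T$. To certify accuracy $\epsilon$, it needs order $(N/S)^4\epsilon^{-4}$ samples and $(N/S)^2\epsilon^{-2}$ rounds. Remark 2 lowers both powers of $N/S$. For a single oracle, Jiang et al. (2026) adapt among the rates $T^{-1/4}$, $T^{-1/3}$ and $T^{-1/2}$. Theorem 1 also adapts to each client's regime and to the relations among clients.

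**Comparisons with tuned methods.** Chen et al. (2026) obtain dependence on $\bar\sigma$ by allocating samples according to the local noise levels. For $L$-smooth clients, $\Gamma_1^2\le L\bar\sigma^2$, so RegMFed obtains this dependence with uniform sampling and unknown noise levels.

Our lower-order terms are not the best known in $N$. Tuned SCAFFOLD-M has the round factor $1+N^{2/3}/S$, compared with our $\kappa N/S$. The $N$-dependent terms in Lemmas 3 and 4 of Yan et al., which (1) does not display, can also be smaller than ours.

## 5 Conclusions

One problem-parameter-free algorithm attains the optimal rate of every profile, up to a factor $\log T$ and a lower-order term. We do not know whether that logarithm, or the dependence of the remainder on $N$, is necessary.

The result is theoretical, and we report no experiments. Clients use their samples as minibatches instead of taking local steps. The server sees individual messages, stores $\mathcal O(N\log T)$ vectors, and solves a linear system with that many unknowns at each iteration.

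## A Related Works

**Normalization and momentum.** The normalized descent inequality is from Cutkosky & Mehta (2020), and Yan et al. (2025) build on normalization in FL. Lucas et al. (2019) combine momenta of several lengths. Dorn et al. (2026) study client-specific windows in a different federated model. Selecting among runs by estimated gradient norm follows Ghadimi & Lan (2013) and Attia & Koren (2024).

**Learned combinations.** Geffner & Domke (2018) combine control variates with regularized least-squares weights. Tupitsa et al. (2024) learn aggregation weights for a target client. Chayti & Karimireddy (2024) use auxiliary objectives with similar Hessians. Our regression lemma combines the be-the-leader inequality (Kalai & Vempala, 2005), the covariance penalty (Efron, 2004) and the log-determinant potential (Vovk, 2001; Azoury & Warmuth, 2001).

**Interpolation and lower bounds.** Formula (2) is a version of Peetre's $K$-functional. Differencing its minimizers across scales is standard in interpolation theory (Bergh & Löfström, 1976). Passing to a hardest one-dimensional family follows Donoho (1994). The chain, the random rotation and the smoothly hidden Bernoulli link are adapted from Carmon et al. (2020) and Arjevani et al. (2023).

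To our knowledge, the characterization (3) of federated rates and its attainment without knowledge of the profile are new.

## B Theoretical Analysis of RegMFed

We analyze the runs as if there were no deadline. Lemma 5 accounts for the deadline. Samples are independent of cohorts, so each sweep supplies $B$ fresh independent samples per client.

Condition (5) gives $Q\ge64$, hence $Q\ge6(J+1)$ and
$$Q\ge\frac{ST}{12\kappa N},\qquad BQ\ge\frac m{12},\qquad R_{\rm s}\ge\frac Q{12(J+1)},\qquad R_{\rm l}\ge\frac Q{24}.\tag{B1}$$
Also $J+1\le C\ln T\le C\iota$ and $\kappa\le C\iota$. Every run has $1\le R\le Q\le2^J$ and $T^{-2}\le\gamma\le R^{-1/2}$.

Fix a run and put $\eta=(1+\ln R)/R$. For a random sequence $Z=(Z^t)$, define the norm
$$[\![Z]\!]=\Big(\frac1R\sum_{t=0}^{R-1}\mathbb E\|Z^t\|^2\Big)^{1/2}.$$
Inside this norm, $\nabla f_a$ denotes the sequence $\nabla f_a(\theta^t)$. Call a deterministic $w\in\mathbb R^n$ *admissible* if $\|w\|^2\le8(J+1)T^6\|u\|_\sigma^2$.

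**Lemma 1.** *The output $\theta'$ of the run satisfies*
$$\mathbb E\|\nabla f(\theta')\|\le\frac\Delta{\gamma R}+\frac{L_f\gamma}2+2[\![g-\nabla f]\!].$$

*Proof.* Let $z=g^t-\nabla f(\theta^t)$. If $g^t\ne0$, then
$$-\frac{\langle\nabla f(\theta^t),g^t\rangle}{\|g^t\|}\le-\|g^t\|+\|z\|\le-\|\nabla f(\theta^t)\|+2\|z\|.$$
Smoothness gives
$$f(\theta^{t+1})-f(\theta^t)\le-\gamma\|\nabla f(\theta^t)\|+2\gamma\|z\|+L_f\gamma^2/2.$$
This also holds if $g^t=0$, since the right side is then nonnegative. Sum over $t$, take expectations and apply Cauchy–Schwarz. ∎

**Lemma 2.** *For every admissible $w$,*
$$[\![g-\nabla f]\!]\le[\![Xw-\nabla f]\!]+\frac{C\iota\,\sigma_{\rm rms}}{\sqrt{BR}}.$$

**Lemma 3.** *Some admissible $w$ satisfies*
$$[\![Xw-\nabla f]\!]\le3J\,\mathcal E(\gamma/B)+(2J+3)\|u\|_\sigma\sqrt{\eta/B}.$$

**Lemma 4.** *Some admissible $w$ satisfies*
$$[\![Xw-\nabla f]\!]\le3\min\Big\{\Big(\frac{\gamma\Gamma_1^2}{NB}\Big)^{1/3},\Big(\frac{\gamma\Gamma_2}{NB}\Big)^{1/2}\Big\}+\|u\|_\sigma\sqrt{2\eta/B}.$$

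**Lemma 5.** *If $\theta'$ is the output of any fixed one of the $J+3$ runs, then*
$$\mathbb E\|\nabla f(\hat\theta)\|\le\mathbb E\|\nabla f(\theta')\|+\frac{C\sigma_{\rm rms}\ln T}{\sqrt{SKT}}+(\Delta+L_f)e^{-Q}.$$

Lemmas 2–5 are proved in Sections B.1–B.3. Since $e^{-Q}\le Q^{-1/2}$, the last two terms of Lemma 5 fit within the remainders of both theorems. It therefore suffices to find one good run.

**Proof of Theorem 1.** Let $R=R_{\rm s}$. By Lemmas 1–3, every short run satisfies
$$\mathbb E\|\nabla f(\theta')\|\le\frac\Delta{\gamma R}+6J\,\mathcal E(\gamma/B)+\frac{L_f}{\sqrt R}+\frac{C\iota^{3/2}\sigma_{\rm rms}}{\sqrt{BR}}.$$

Fix $\rho>0$. If some short-run stepsize is at most $B\rho$, take the largest such $\gamma$. Then $\gamma\ge\min\{B\rho/2,R^{-1/2}\}$ and $\mathcal E(\gamma/B)\le\mathcal E(\rho)$.

Otherwise take the smallest stepsize. Then $B\rho<\gamma\le R^{-3/2}$, and (4) gives
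$$\mathcal E(\gamma/B)\le\Big(\frac{L_f}{\sqrt R}\cdot\frac{\|u\|_\sigma^2}{BR}\Big)^{1/3}\le\frac{L_f}{\sqrt R}+\frac{\|u\|_\sigma}{\sqrt{BR}}.$$

In both cases,
$$\mathbb E\|\nabla f(\theta')\|\le\frac{2\Delta}{\rho BR}+6J\,\mathcal E(\rho)+\frac{CJ(\Delta+L_f)}{\sqrt R}+\frac{C\iota^{3/2}\sigma_{\rm rms}}{\sqrt{BR}}.$$
By (B1), $1/(BR)\le CJ/m$ and $1/R\le CJ\kappa N/(ST)$. Apply Lemma 5 and take the infimum over $\rho$. ∎

**Proof of Theorem 2.** Consider the long run with exponent $\alpha$, and let $R=R_{\rm l}$. By (B1), $NBR\ge SKT/288$. Hence
$$\frac\Delta{\gamma R}+\frac{L_f\gamma}2\le\frac\Delta{(SKT)^\alpha}+\frac{\Delta+L_f}{\sqrt R},\qquad\frac\gamma{NB}\le288\,(SKT)^{\alpha-1}.$$
For $\alpha=1/4$, the first entry of the minimum in Lemma 4 is at most $C\Gamma_1^{2/3}(SKT)^{-1/4}$. For $\alpha=1/3$, the second is at most $C\Gamma_2^{1/2}(SKT)^{-1/3}$. Combine Lemmas 1, 2, 4 and 5 with $1/R\le C\kappa N/(ST)$ and $1/(BR)\le C/m$. ∎

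### B.1 Proof of Lemma 2

Let $\ell_t(w)=\|X^tw-y^t\|^2$, and let $\Lambda_t$ be the minimum value in Step 4, with $\Lambda_{-1}=0$. Then $\Lambda_t\ge\Lambda_{t-1}+\ell_t(w^t)$. Consequently,
$$\sum_t\ell_t(w^t)\le\Lambda_{R-1}\le\lambda\|w\|^2+\sum_t\ell_t(w).\tag{B2}$$

Define
$$A_t=\lambda I+\sum_{s\le t}(X^s)^\top X^s,\qquad H_t=X^tA_t^{-1}(X^t)^\top,\qquad\varepsilon^t=y^t-\nabla f(\theta^t).$$
Then $0\preceq H_t\preceq I$.

Let $\mathcal G_t$ be the history just before Step 3 of iteration $t$. Both $X^t$ and $H_t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the vector $\varepsilon^t$ has mean zero and second moment at most $v=\|u\|_\sigma^2/B$.

The iterates stay in a bounded set, so the columns and labels are square integrable. By (B2), so is $g^t$.

Since $w^t=A_t^{-1}\sum_{s\le t}(X^s)^\top y^s$, the vector $g^t-H_t\varepsilon^t$ is $\mathcal G_t$-measurable. Expanding the squares gives
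$$\mathbb E\ell_t(w^t)=\mathbb E\|g^t-\nabla f(\theta^t)\|^2+\mathbb E\|\varepsilon^t\|^2-2\,\mathbb E\langle H_t\varepsilon^t,\varepsilon^t\rangle,$$
$$\mathbb E\ell_t(w)=\mathbb E\|X^tw-\nabla f(\theta^t)\|^2+\mathbb E\|\varepsilon^t\|^2.$$
Moreover, $\mathbb E\langle H_t\varepsilon^t,\varepsilon^t\rangle\le v\,\mathbb E\operatorname{tr}H_t$, and admissibility gives $\lambda\|w\|^2\le8(J+1)v$. Thus (B2) yields
$$[\![g-\nabla f]\!]^2\le[\![Xw-\nabla f]\!]^2+\frac vR\Big(8(J+1)+2\,\mathbb E\sum_t\operatorname{tr}H_t\Big).\tag{B3}$$

We now bound the traces without involving the initial client gradients, which may be arbitrarily large. First, $\operatorname{tr}H_0\le n$. For $t\ge1$, apply $1-x\le-\ln x$ to the eigenvalues of $A_t^{-1}A_{t-1}$:
$$\operatorname{tr}H_t=\operatorname{tr}(I-A_t^{-1}A_{t-1})\le\ln\det A_t-\ln\det A_{t-1}.$$
With $Y=\sum_t\|X^t-X^0\|_F^2$, we have
$$A_{R-1}\preceq\lambda I+2R(X^0)^\top X^0+2YI\preceq(2R+2Y/\lambda)A_0.$$
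Telescoping and Jensen's inequality give
$$\mathbb E\sum_t\operatorname{tr}H_t\le n\big(1+\ln(2R+2\,\mathbb EY/\lambda)\big).$$

The column $P_{ij}^t-P_{ij}^0$ is a convex combination of the vectors $G_i^s-G_i^0$. Each of these has root mean square norm at most $L\gamma R+2\sigma$.

The column $D_{ij}^t-D_{ij}^0=D_{ij}^t$ combines at most $R$ vectors $G_i^s-\hat G_i^s$ with coefficients in $[0,1]$. Each of these has root mean square norm at most $L\gamma+2\sigma$.

Since $\gamma\le1$, it follows that $\mathbb EY\le nR^3(L+2\sigma)^2$. The expected sum of traces is therefore at most $Cn\iota\le CN\iota^2$. Substitute this into (B3), use $Nv=\sigma_{\rm rms}^2/B$, and take square roots. ∎

### B.2 Proofs of Lemmas 3 and 4

Both proofs use the following decomposition into lag and noise.

**Lemma 6.** *One can write*
$$P_{ij}^t=\nabla f_i(\theta^t)-\bar D_{ij}^t+\tilde P_{ij}^t,\qquad D_{ij}^t=\bar D_{ij}^t+\tilde D_{ij}^t,$$
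*where, for every $a\in\mathbb R^N$,*
$$\Big\|\sum_ia_i\bar D_{ij}^t\Big\|\le\gamma(2^j-1)\mathsf L(a),\qquad[\![\tilde P_{ij}]\!]^2\le(2^{-j}+\eta)\frac{\sigma_i^2}B,\qquad[\![\tilde D_{ij}]\!]^2\le(2^j-1)\frac{\gamma^2M_i^2}B.$$
*Noise terms $\tilde P,\tilde D$ of different clients are orthogonal in mean square.*

*Proof.* Define $\bar P$ and $\bar D$ by Step 2 with exact gradients along the same iterates. Set $\tilde P=P-\bar P$ and $\tilde D=D-\bar D$. Since $\beta_j^0=1$, induction gives $\bar P_{ij}^t+\bar D_{ij}^t=\nabla f_i(\theta^t)$. This is the stated decomposition.

Each increment of $\nabla f_a$ has norm at most $\gamma\mathsf L(a)$. The first bound follows by induction from $(1-\beta_j^t)2^j\le2^j-1$.

Given the past, the minibatch noises are centered and independent across clients. Noises from different client–iteration pairs are therefore orthogonal. The terms $\tilde P,\tilde D$ combine these noises with deterministic coefficients, which proves the orthogonality claim.

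The noise in $G_i^t-\hat G_i^t$ has second moment at most $\gamma^2M_i^2/B$. The same induction, applied to second moments, proves the third bound.

For the second bound, write $\beta_t=\beta_j^t$. From $1/\beta_t\le1+1/\beta_{t-1}$ we get $(1-\beta_t)\beta_{t-1}\le\beta_t$, and so
$$(1-\beta_t)^2\beta_{t-1}+\beta_t^2\le\beta_t .$$
By induction, $\mathbb E\|\tilde P_{ij}^t\|^2\le\beta_t\sigma_i^2/B$. The average of $\beta_t$ over $t<R$ is at most $2^{-j}+\eta$. ∎

**Proof of Lemma 3.** Put $\rho=\gamma/B$ and $r_j=2^j\gamma$. For $j<J$, let $(a^j,b^j,c^j)$ attain $\mathcal K(\rho,r_j)$. Set $(a^J,b^J,c^J)=(0,u,0)$.

Let $k_j$ be the cost in (2) of the $j$th triple at scale $r_j$. Then $k_j\le\mathcal E(\rho)$ for $j<J$, and $k_J\le\|u\|_\sigma\sqrt{\eta/B}$. Comparison with the triple $(0,u,0)$ shows that, for all $j$,
$$\|b^j\|_\sigma\le\|u\|_\sigma,\qquad\|c^j\|_M\le\|u\|_\sigma/r_j\le T^2\|u\|_\sigma.\tag{B4}$$

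Set $x^0=b^0$ and $z^0=0$. For $j\ge1$, set
$$x^j=b^j-b^{j-1},\qquad z^j=c^{j-1}-c^j,$$
so that $x^j-z^j=a^{j-1}-a^j$. Let $w$ give weight $x_i^j$ to $P_{ij}$ and weight $z_i^j$ to $D_{ij}$.

By (5) and (B4), $\|x^j\|\le2T\|u\|_\sigma$ and $\|z^j\|\le2T^3\|u\|_\sigma$. Hence $w$ is admissible.

Since $\sum_jx^j=u$, Lemma 6 gives $Xw-\nabla f=\sum_jE_j$, where
$$E_j=-\sum_i(x_i^j-z_i^j)\bar D_{ij}+\sum_ix_i^j\tilde P_{ij}+\sum_iz_i^j\tilde D_{ij}.$$
For $j\ge1$, the same lemma gives
$$\begin{aligned}[\![E_j]\!]&\le r_j\mathsf L(a^{j-1}-a^j)+\sqrt{\rho/r_j}\,\|x^j\|_\sigma+\sqrt{\rho r_j}\,\|z^j\|_M+\|x^j\|_\sigma\sqrt{\eta/B}\\&\le k_j+2k_{j-1}+2\|u\|_\sigma\sqrt{\eta/B}.\end{aligned}$$
The second line uses the triangle inequality and the fact that doubling $r$ at most doubles the cost of a triple.

For $j=0$ the lag vanishes, so $[\![E_0]\!]\le k_0+\|u\|_\sigma\sqrt{\eta/B}$. Summing over $j$ proves the lemma. ∎

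**Proof of Lemma 4.** Given target lengths $W_i\in(0,\infty]$, let $j(i)$ be the least $j\in\{0,\dots,J\}$ with $2^j\ge W_i$, or $J$ if there is none. Then
$$2^{j(i)}-1\le2W_i,\qquad2^{-j(i)}\le1/W_i+\eta.$$

First, give weight $1/N$ to each $P_{i,j(i)}$ and zero to all other columns. Take $W_i=\tau\sigma_i/\sqrt{L_i}$. A client with $L_i=0$ has $W_i=\infty$ and no lag. By Lemma 6,
$$[\![Xw-\nabla f]\!]\le2\gamma\tau\Gamma_1+\sqrt{\frac{\Gamma_1}{\tau NB}}+\|u\|_\sigma\sqrt{2\eta/B}.$$
The choice $\tau=(\gamma^2\Gamma_1NB)^{-1/3}$ gives the first bound.

Second, suppose $\Gamma_2<\infty$. Give weight $1/N$ to both $P_{i,j(i)}$ and $D_{i,j(i)}$, with $W_i=\sigma_i/(\gamma M_i)$. The lags cancel, and
$$[\![Xw-\nabla f]\!]\le(1+\sqrt2)\sqrt{\frac{\gamma\Gamma_2}{NB}}+\|u\|_\sigma\sqrt{2\eta/B}.$$

In both cases $\|w\|^2\le2/N\le2T^2\|u\|_\sigma^2$, so $w$ is admissible. ∎

### B.3 Proof of Lemma 5

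Each validation error has second moment at most $\|u\|_\sigma^2/(BR_{\rm s})$. Without the deadline, the gradient norm of the selected point exceeds that of any candidate by at most twice the largest validation error. By (B1), this excess has expectation at most
$$2\sqrt{\frac{(J+3)\|u\|_\sigma^2}{BR_{\rm s}}}\le\frac{C\sigma_{\rm rms}\ln T}{\sqrt{SKT}}.$$

The number of sweeps is
$$2(J+1)R_{\rm s}+4R_{\rm l}+(J+3)R_{\rm s}\le3(J+1)R_{\rm s}+6R_{\rm l}\le Q.$$

Let $p=S/N$. The waiting time $Z$ for one appearance of a given client is geometric, so
$$\mathbb Ee^{pZ/2}=\frac p{e^{-p/2}-1+p}\le2.$$
The length $Z'$ of a sweep is the maximum over clients of a sum of $\kappa$ independent such times. Hence $\mathbb Ee^{pZ'/2}\le N2^\kappa\le e^{2\kappa}$.

Sweep lengths are independent, and $pT\ge6\kappa Q$. By Markov's inequality, the deadline is missed with probability at most $e^{2\kappa Q-pT/2}\le e^{-Q}$. In that event the output is $\theta^0$, and $\|\nabla f(\theta^0)\|\le\sqrt{2L_f\Delta}\le\Delta+L_f$. ∎

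### B.4 Proof of Corollary 1

It suffices to show that
$$\mathcal E(\rho)\le C(\rho\Theta/N)^{1/3},\qquad\mathcal E(\rho)\le2(\rho\Gamma_2/N)^{1/2}.$$
The claim then follows by putting $\rho=\Delta/(\epsilon m)$ in (3), with $\epsilon$ equal to the respective rate. The entry $L_f\sigma_{\rm rms}^2$ of $\Theta$ is covered by (4). For the other bounds, fix $r>0$, let $s>0$ be free, and put $\tau=r/s$.

*The entry $\Gamma_1^2$.* Assign $e_i/N$ to $a$ if $\sigma_i>\tau\sqrt{L_i}$, and to $b$ otherwise. Then $\mathsf L(a)\le\Gamma_1/\tau$ and $\|b\|_\sigma^2\le\tau\Gamma_1/N$. The cost is at most $\Gamma_1s+\sqrt{\rho\Gamma_1/(Ns)}$. Balancing the two terms gives $2(\rho\Gamma_1^2/N)^{1/3}$.

*The entry $L_f\sigma_H^2+\delta\bar\sigma^2$.* Let $\nu_i=\sigma_i^{-2}/\sum_l\sigma_l^{-2}$. By Cauchy–Schwarz, $\nu$ minimizes $\|\cdot\|_\sigma$ among vectors whose entries sum to one, and $\|\nu\|_\sigma^2=\sigma_H^2/N$. By convexity, $\mathsf L(\nu-u)\le\delta$. With $I=\{i:\sigma_i\le\tau\}$, write
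$$u=\nu+\frac1N\sum_{i\notin I}(e_i-\nu)+\frac1N\sum_{i\in I}(e_i-\nu).$$

- Assign the first part to the cheaper of $a$ and $b$. As in (4), it costs at most $(\rho(L_f+\delta)\sigma_H^2/N)^{1/3}$.
- Assign the second part to $a$. Since $N-|I|\le N\bar\sigma/\tau$, its seminorm is at most $2\delta\bar\sigma/\tau$.
- Assign the third part to $b$. By minimality of $\nu$, its norm is at most $\frac2N\|\sum_{i\in I}e_i\|_\sigma\le2\sqrt{\tau\bar\sigma/N}$.

The last two parts cost at most $2\delta\bar\sigma s+2\sqrt{\rho\bar\sigma/(Ns)}$. The infimum over $s$ is at most $4(\rho\delta\bar\sigma^2/N)^{1/3}$. Now use $\sigma_H\le\bar\sigma$.

*The bound with $\Gamma_2$.* Assign $e_i/N$ to $c$ if $rM_i<\sigma_i$, and to $b$ otherwise. Both $\|b\|_\sigma^2/r$ and $r\|c\|_M^2$ are then at most $\Gamma_2/N$. ∎

## C Theoretical Analysis of the Lower Bound

Take $\theta^0=0$. For a matrix $V=[v_1,\dots,v_k]$ with orthonormal columns, let $V_\ell$ be $V$ with all columns after the $\ell$th replaced by zero. The following lemma is proved in Section C.1.

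**Lemma 7.** *There are absolute constants $C_0\ge1$ and $C_1\ge\pi$ such that, for every $k\ge1$ and $R_0=C_0k$, one can associate $C^2$ functions $\Phi_V,\Xi_V:\mathbb R^d\to\mathbb R$ with each $d\times k$ matrix $V$. When $V$ has orthonormal columns, they satisfy:*

*(a) $\|\nabla^2\Phi_V\|$, $\|\nabla\Xi_V\|$ and $\|\nabla^2\Xi_V\|$ are at most $C_1$, and $\Phi_V(0)-\inf\Phi_V\le\pi k$.*

*(b) $\|\nabla\Phi_V(x)\|\ge1/4$ if $\langle v_k,x\rangle<1$ or $\|x\|\ge R_0$.*

*(c) Let $0\le\ell<k$. Suppose that $\|x\|>2R_0$, or that $\langle v_j,x\rangle<1/4$ for all $j>\ell$. Then, in a neighborhood of $x$,*
$$\Phi_V-\Xi_V=\Phi_{V_\ell}-\Xi_{V_\ell},\qquad\Phi_V=\Phi_{V_{\ell+1}},\qquad\Xi_V=\Xi_{V_{\ell+1}}.$$

**Proof of Theorem 3.**

*Step 1: the scale.* Put $\epsilon=\epsilon^\star/34$ and $\rho=\Delta/(32\epsilon m)$. By (3), $\mathcal E(\rho)\ge2\epsilon$. Choose $r$ with $\mathcal K(\rho,r)\ge\epsilon$.

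The triple $(0,u,0)$ gives $\epsilon\le\sqrt{\rho/r}\,\|u\|_\sigma$. The hypothesis of the theorem reads $\epsilon^\star\ge7\|u\|_\sigma/\sqrt m$. Therefore
$$\frac\Delta{\epsilon r}=\frac{32m\rho}r\ge\frac{32m\epsilon^2}{\|u\|_\sigma^2}\ge\frac{32\cdot49}{34^2}>1.$$
Set $k=\lfloor\Delta/(\epsilon r)\rfloor$. Then $k\ge1$ and $k\ge16m\rho/r$.

*Step 2: duality.* Replacing $u$ in (2) by a variable vector defines a finite seminorm on $\mathbb R^N$, whose value at $u$ is at least $\epsilon$. By Hahn–Banach and rescaling, there is a vector $\mu$ with $\langle\mu,u\rangle=\epsilon$ such that $|\langle\mu,\cdot\rangle|$ is dominated by this seminorm.

The seminorm is in turn dominated by each of the three terms of (2). Hence
$$|\langle\mu,a\rangle|\le r\mathsf L(a)\ \text{ for all }a,\qquad\sum_i\frac{\mu_i^2}{\sigma_i^2}\le\frac\rho r,\qquad\sum_i\frac{\mu_i^2}{M_i^2}\le\rho r.\tag{C1}$$
Define
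$$q_i=\min\Big\{1,\ \frac{\mu_i^2}{\sigma_i^2}+\frac{\mu_i^2}{r^2M_i^2}\Big\}.$$
Then $\sum_iq_i\le2\rho/r\le k/(8m)$.

*Step 3: the problem.* A sample of client $i$ is a pair $(i,\xi)$ with $\xi\sim\mathrm{Bernoulli}(q_i)$. If $\mu_i=0$, its loss is zero. Otherwise,
$$F(\theta;i,\xi)=\frac{\mu_ir}{C_1}\Big[\Phi_V(\theta/r)+\Big(\frac\xi{q_i}-1\Big)\Xi_V(\theta/r)\Big].$$

Thus $f_a(\theta)=\langle\mu,a\rangle r\,\Phi_V(\theta/r)/C_1$. By (a) and (C1), $f_a$ is $\mathsf L(a)$-smooth. The initial gap of $f$ is at most $\epsilon rk\le\Delta$.

If $q_i\in\{0,1\}$, client $i$ has no noise. Otherwise, (a) and the definition of $q_i$ give
$$\mathbb E\|\zeta_i(\theta)\|^2\le\frac{\mu_i^2}{q_i}\le\sigma_i^2,\qquad\mathbb E\|\zeta_i(\theta)-\zeta_i(\theta')\|^2\le\frac{\mu_i^2\|\theta-\theta'\|^2}{q_ir^2}\le M_i^2\|\theta-\theta'\|^2.$$
The problem therefore has the required profile for every $V$.

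*Step 4: a simulated run.* Draw $V$ uniformly among matrices with orthonormal columns. List the evaluations, of which there are at most $2SKT$, in an order consistent with their dependencies.

Simulate the algorithm with a counter $\ell$, initially zero. At an evaluation whose sample has $\xi=1$, first increase $\ell$ by one, up to $k$. Answer every evaluation using $V_\ell$ in place of $V$.

The expected number of samples with $\xi=1$ is at most $m\sum_iq_i\le k/8$, and each is used at most twice. By Markov's inequality, the counter reaches $k$ with probability at most $1/4$.

Let $rx_s$ be the $s$th query point, counting the output as one last query. Let $\ell_s$ be the counter just before it. Condition on the cohorts, the samples and the algorithm's randomness. Then $x_s\mathbf 1\{\ell_s<j\}$ is a function of $v_1,\dots,v_{j-1}$. Given these vectors, $v_j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
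$$\mathbb P\big(\ell_s<j,\ \|x_s\|\le2R_0,\ \langle v_j,x_s\rangle\ge1/4\big)\le\frac{64R_0^2}{d-k}.$$
If $d\ge k+256R_0^2k(2SKT+1)$, the union of these events over $s$ and $j$ has probability at most $1/4$.

*Step 5: conclusion.* With probability at least $1/2$, none of these events occurs and the counter stays below $k$. On this event, (c) applies to every query with $\ell=\ell_s$. Its first identity covers samples with $\xi=0$, and the other two cover samples with $\xi=1$.

All simulated answers therefore equal the true ones, and by induction the two runs coincide. The output meets the condition in (b), so $\|\nabla f(\hat\theta)\|\ge\epsilon/(4C_1)$.

Averaging over $V$, some fixed $V$ gives $\mathbb E\|\nabla f(\hat\theta)\|\ge\epsilon^\star/(272C_1)$. ∎

### C.1 Proof of Lemma 7

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\varphi(t)=\pi/2+\arctan t\in(0,\pi)$. For $y\in\mathbb R^k$, with $y_0=1$, define
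$$h_j(y)=-\psi(y_{j-1})\varphi(y_j),\qquad s_j(y)=\sum_{l=j}^k(4y_l-1)_+^3,$$
$$h=\sum_{j=1}^kh_j,\qquad\tilde h=\sum_{j=1}^k\big(1-\psi(s_j)\big)h_j.$$
Let $\chi(x)=1-\psi(\|x\|/(2R_0))$. It equals $1$ for $\|x\|\le R_0$ and $0$ for $\|x\|\ge2R_0$. Set
$$\Phi_V(x)=\tfrac18\|x\|^2+\chi(x)h(V^\top x),\qquad\Xi_V(x)=\chi(x)\tilde h(V^\top x).$$

*Part (a).* Each $h_j$ and its first two derivatives are bounded by an absolute constant. Each coordinate occurs in at most two of the $h_j$, and $\nabla^2h$ is tridiagonal. Hence
$$-\pi k\le h\le0,\qquad\|\nabla h\|\le C\sqrt k,\qquad\|\nabla^2h\|\le C.$$

Where $s_j\le1$, we have $\|\nabla s_j\|^2=144\sum_{l\ge j}(4y_l-1)_+^4\le144$, and $\nabla^2s_j$ is diagonal with entries in $[0,96]$. Thus each summand of $\tilde h$ and its first two derivatives are bounded by $C$.

The $j$th summand and these derivatives vanish outside the set $\{y_{j-1}>1/2,\ s_j<1\}$. These sets are pairwise disjoint, because $y_{j'-1}>1/2$ implies $s_j>1$ for every $j<j'$. So $\tilde h$, $\nabla\tilde h$ and $\nabla^2\tilde h$ are bounded by $C$.

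Finally, $\|\nabla\chi\|\le C/R_0$ and $\|\nabla^2\chi\|\le C/R_0^2$. Since $R_0\ge k$, the product rule gives the derivative bounds, with $C_1$ independent of $C_0$. The gap bound follows from $\Phi_V(0)\le0$ and $\Phi_V\ge-\pi k$.

*Part (b).* If $\|x\|\ge R_0$, then
$$\|\nabla\Phi_V(x)\|\ge R_0/4-C\sqrt k-Ck/R_0\ge1/4$$
for a sufficiently large absolute constant $C_0$.

Otherwise $\chi=1$ near $x$. Let $y=V^\top x$, and let $j$ be the first index with $y_j<1$. Then $\psi(y_{j-1})=1$. Since $\psi'\ge0$ and $\varphi>0$,
$$\langle v_j,\nabla\Phi_V(x)\rangle\le\frac{y_j}4-\frac1{1+y_j^2}\le-\frac14.$$
For the last inequality, consider $y_j<-1$ and $-1\le y_j<1$ separately.

*Part (c).* If $\|x\|>2R_0$, then $\chi$ vanishes near $x$ and the identities are immediate.

Otherwise consider the open set on which $y_j<1/4$ for all $j>\ell$. On this set:

- $h_j=0$ for $j\ge\ell+2$;
- $s_{\ell+1}=0$;
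- every $s_j$ depends only on $y_1,\dots,y_\ell$.

Hence $h$ and $\tilde h$ depend only on $y_1,\dots,y_{\ell+1}$, while
$$h-\tilde h=\sum_{j\le\ell}\psi(s_j)h_j$$
depends only on $y_1,\dots,y_\ell$. Setting the unused coordinates to zero keeps the point in this set and leaves these values unchanged. This proves (c). ∎
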